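# A Short Proof of the Tighter Bound for Reward Learning in Reinforcement Learning from Human Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward learning is the statistical step of reinforcement learning from human feedback (RLHF). For smooth nonlinear rewards, Chen, Chen, An and Zhang (2026) obtained two bounds on the error of the maximum likelihood estimator that vanish as the sample grows. One is measured at the true parameter and the other at the learned parameter. This paper derives both bounds, with their original assumptions and constants, from one inequality that has a short proof. The argument uses the first-order optimality condition, calculus in one variable, and one exponential moment. It never forms the Hessian of the loss and needs no union bound. It also covers every stationary point and gives smaller constants.

## 1 Introduction

RLHF fits a reward function to pairwise preferences and then optimizes a policy against it (Christiano et al., 2017). Guarantees for the policy therefore rest on guarantees for the fitted parameter. For linear rewards with $d$ parameters and $n$ comparisons, Zhu et al. (2023) proved an error bound of order $\sqrt{(d+\log(1/\delta))/n}$ for the maximum likelihood estimator (MLE). Their nonlinear extension contains a term that does not decrease with $n$.

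The main theorem of Chen et al. (2026) removes that term. Its proof expands the loss to second order and splits the loss Hessian into two matrices. One is controlled entry by entry and the other by matrix perturbation. A separate tail inequality handles the gradient. A second proof, with another gradient estimate, gives the bound at the learned parameter.

Most of these steps can be avoided by working with the reward differences along the segment from the true parameter to the learned one. This paper makes three contributions.

(1) It proves one cubic inequality for the estimation error, valid for every sample size (Proposition 1). The only probabilistic inequalities used are Hoeffding's lemma and Markov's inequality.

(2) It deduces Theorems 1 and 2 of Chen et al. (2026) together from that inequality, with no loss in any constant.

(3) It obtains two improvements from the same proof. The bounds hold at all stationary points, and the leading coefficient of the unregularized bound at the learned parameter decreases by a factor of at least $\sqrt d$.

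| | This paper | Chen et al. (2026) |
|---|---|---|
| Starting point | First-order condition | Second-order expansion of the loss |
| Objects estimated | Scalar functions on $[0,1]$ | Two parts of the $d\times d$ loss Hessian |
| Concentration | One event, proved directly | $d^2$ entrywise events and a cited tail bound, joined by a union bound |
| Bound at the learned parameter | Same inequality, same event | Separate proof, with $d$ coordinate events for the gradient |

Table 1: Ingredients of the two proofs.

## 2 Related Work

We first review the results and then the techniques on which the proof draws.

**Learning from pairwise comparison.** Shah et al. (2016) analyzed the constrained MLE in the tabular model, and Zhu et al. (2023) extended the analysis to parameterized rewards. Li & Xu (2026) studied the unconstrained MLE through its score equation, for utilities that are linear in the parameter.

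**Learning within the general function class.** The closest work is Chen et al. (2026), and we know of no other proof of their bounds. Two of their ideas are retained here. The first is to freeze the second derivative of the reward at the true parameter, using the third derivative to control the error. The second is to exclude the larger root of a quadratic by the radius of the parameter set. General results for nonconvex estimators include the fixed-point bounds of Kuchibhotla (2018) and the chaining bounds of Zekhnini et al. (2026). They have different hypotheses and conclusions and are not used here.

**First-order and Gaussian arguments.** Testing the first-order condition against the true parameter is standard in nonconvex estimation (Loh & Wainwright, 2015). The mean value theorem for the link function is familiar from generalized linear models (Filippi et al., 2010). Lemma 1 linearizes a quadratic form by an auxiliary Gaussian vector, a device taken from Hsu et al. (2012). The present proof adds three steps: one quadratic form controls both orders of the noise, the second-order noise is absorbed into the cubic remainder, and one scalar estimate serves both ends of the segment.

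## 3 Preliminaries

*Notations:* $\|\cdot\|_2$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. For a positive semidefinite matrix $\Sigma$, put $\|u\|_\Sigma=\sqrt{u^{\mathrm T}\Sigma u}$. The logistic function is $\sigma(t)=1/(1+e^{-t})$, and it satisfies $0<\sigma'\le 1/4$. A confidence level $\delta\in(0,1)$ is fixed throughout.

### 3.1 Rewards and Policies

A parameter $\theta\in\mathbb R^d$ assigns a reward $r_\theta(\tau)$ to each trajectory $\tau$ of a Markov decision process. The true parameter is $\theta^*$. A policy $\pi$ has value $J_\theta(\pi)=\mathbb E_{\tau\sim\pi}[r_\theta(\tau)]$.

### 3.2 Human Feedback Model

The data are i.i.d. triples $(\tau_1^i,\tau_2^i,p_i)$, $1\le i\le n$. The labels $p_i\in[0,1]$ satisfy

$$\mathbb E[p_i\mid\tau_1^i,\tau_2^i]=\sigma(\eta^i_{\theta^*}),\qquad\text{where }\ \eta^i_\theta=r_\theta(\tau_1^i)-r_\theta(\tau_2^i).$$

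We condition on the trajectories throughout; averaging over them gives the unconditional statements. The noise variables

$$y_i=p_i-\sigma(\eta^i_{\theta^*})$$

are then independent and centered, and each takes values in a fixed interval of length one.

## 4 Problem Formulation

Let $\Theta=\{\theta\in\mathbb R^d:\|\theta\|_2\le B\}$. The following conditions collect Assumptions 2–5 of Chen et al. (2026).

**Assumption 1** (Smoothness). *For each $\tau$, the map $\theta\mapsto r_\theta(\tau)$ is three times differentiable on $\Theta$, and for all $j,k$,*

$$|r_\theta|\le b_0,\quad \|\nabla r_\theta\|_2\le b_1,\quad \|\nabla^2r_\theta\|_2\le b_2,\quad |\partial_j\partial_kr_\theta|\le c_1,\quad \|\nabla\partial_j\partial_kr_\theta\|_2\le c_2.$$

**Assumption 2** (Realizability). *$\theta^*\in\Theta$.*

The MLE minimizes over $\Theta$ the loss

$$L(\theta)=-\frac1n\sum_{i=1}^n\Big[p_i\log\sigma(\eta^i_\theta)+(1-p_i)\log\big(1-\sigma(\eta^i_\theta)\big)\Big],$$

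whose gradient is

$$\nabla L(\theta)=\frac1n\sum_{i=1}^n\big(\sigma(\eta^i_\theta)-p_i\big)\nabla\eta^i_\theta. \tag{1}$$

Call $\hat\theta\in\Theta$ *stationary* if $\nabla L(\hat\theta)^{\mathrm T}(\theta-\hat\theta)\ge0$ for every $\theta\in\Theta$. Since $\Theta$ is convex, every MLE is stationary, including one on the boundary. The task is to bound $\Delta=\hat\theta-\theta^*$.

## 5 A Short Proof of the Tighter Bounds

Subsection 5.1 states the bounds and the inequality behind them. Subsection 5.2 records the consequence for policies, and Subsection 5.3 discusses what the argument adds.

### 5.1 The Bounds for Reward Learning

Define

$$\Sigma_D(\theta)=\frac1n\sum_{i=1}^n\nabla\eta^i_\theta(\nabla\eta^i_\theta)^{\mathrm T},\qquad \zeta=\min_{\theta\in\Theta,\,i}\sigma'(\eta^i_\theta),\qquad K=8\zeta b_1b_2+b_1c_1d+2c_2d.$$

The next two theorems are those of Chen et al. (2026), with the same numbering, extended from the MLE to all stationary points.

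**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $\Sigma=\Sigma_D(\theta^*)$, and let $\alpha$ be its smallest eigenvalue. For $\alpha>0$ and $\lambda\ge0$, put $\beta=(\lambda+\alpha)^{-1/2}$ and*

$$a_2=\beta^3K,\qquad a_1=\zeta-\beta^2\left(\zeta\lambda+dc_1\sqrt{\frac{8\log(2d^2/\delta)}{n}}\right),\qquad a_0=\sqrt{\frac{d+2\sqrt{d\log\frac2\delta}+2\log\frac2\delta}{n}}.$$

*With probability at least $1-\delta$, the following hold for every stationary $\hat\theta$ and every $\lambda\ge0$, provided $\alpha>0$.*

*(1) If $c_1=0$, then $\|\Delta\|_{\Sigma+\lambda I_d}\le a_0/a_1$.*

*(2) If $c_1>0$, $a_1^2\ge4a_0a_2$ and*

$$B<\frac{a_1+\sqrt{a_1^2-4a_0a_2}}{4a_2\sqrt{4b_1^2+\lambda}}, \tag{2}$$

*then*

$$\|\Delta\|_{\Sigma+\lambda I_d}\le\frac{a_1-\sqrt{a_1^2-4a_0a_2}}{2a_2}. \tag{3}$$

**Theorem 2.** *Theorem 1 also holds with $\Sigma=\Sigma_D(\hat\theta)$, with $\alpha,\beta,a_1,a_2$ computed from this matrix, and with*

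$$a_0=\beta b_1\sqrt{\frac{8d\log(2d/\delta)}{n}}.$$

Chen et al. state part (2) for $n>n^*$, and their proof takes $n^*$ to be the threshold beyond which the discriminant is positive. We have written that condition explicitly, so no larger sample is required. It holds for all large $n$ whenever $\alpha$ stays bounded away from zero. Indeed, $a_0\to0$, $a_2$ stays bounded, and $\liminf a_1>0$ because $\zeta\ge\sigma'(2b_0)$.

Both theorems follow from an inequality that places no condition on $n$, $B$ or $\alpha$. Set

$$\varepsilon=\sqrt{\frac{d+2\log(1/\delta)}{n}}.$$

**Proposition 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, every stationary $\hat\theta$ satisfies*

$$\zeta\|\Delta\|_\Sigma^2\le\varepsilon\|\Delta\|_\Sigma+K\|\Delta\|_2^3\qquad\text{for both }\Sigma=\Sigma_D(\theta^*)\text{ and }\Sigma=\Sigma_D(\hat\theta). \tag{4}$$

The idea is to follow the scalar functions $h_i(s)=\eta^i_{\theta^*+s\Delta}$ for $0\le s\le1$. The mean square of the slopes $h_i'(s)$ is $\|\Delta\|^2_{\Sigma_D(\theta^*+s\Delta)}$. By (1), the stationarity inequality $\nabla L(\hat\theta)^{\mathrm T}\Delta\le0$ reads

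$$\frac1n\sum_{i=1}^n\big[\sigma(h_i(1))-\sigma(h_i(0))\big]h_i'(1)\ \le\ \frac1n\sum_{i=1}^ny_i\,h_i'(1). \tag{5}$$

Up to cubic terms, the left side is at least $\zeta\|\Delta\|_\Sigma^2$, at either end of the segment. On the right, $h_i'(1)$ is close to $h_i'(0)+h_i''(0)$. This is a quadratic polynomial in $\Delta$ whose coefficients do not depend on the labels, so one event controls it for all $\Delta$. Appendices A and B give the complete proofs.

### 5.2 The Bounds for the Suboptimal Performance Gap

The policy bounds of Chen et al. (2026, Theorems 3 and 4) follow by their argument. Let $\pi^*$ maximize $J_{\theta^*}$ and let $\hat\pi$ maximize $J_{\hat\theta}$. For every policy, the two values differ by at most $b_1\|\Delta\|_2$. Hence, for either choice of $\Sigma$,

$$J_{\theta^*}(\pi^*)-J_{\theta^*}(\hat\pi)\le2b_1\|\Delta\|_2\le2b_1\beta\|\Delta\|_{\Sigma+\lambda I_d}.$$

### 5.3 Insight into the Proof

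The second-order noise has size at most $2dc_1\varepsilon\|\Delta\|_2^2$, but no such term appears in (4). The inequality is trivial unless $\varepsilon<\zeta\|\Delta\|_\Sigma$, and in that range the term is already cubic in $\|\Delta\|_2$. It therefore needs no entrywise estimate of its own.

As a result, Appendix B.2 proves both theorems also with the better coefficients

$$a_0=\varepsilon,\qquad a_1=\frac{\zeta\alpha}{\lambda+\alpha}. \tag{6}$$

The gain is largest in Theorem 2. Since $d\alpha\le\operatorname{tr}\Sigma\le4b_1^2$, its original $a_0$ at $\lambda=0$ is at least $d\sqrt{2\log(2d/\delta)/n}$, which is at least $\sqrt d\,\varepsilon$.

The proof also confirms the published constants. In Chen et al. (2026), the Taylor formulas following equations (77) and (124) omit the factor $1/2$ in the remainder. Restoring it, with no other change, would double $a_0$. The first-order condition incurs no such loss.

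## 6 Conclusion

The two estimation bounds of Chen et al. (2026) follow from one inequality, proved on one event by calculus along a segment. Two limitations of the original results remain.

1). Condition (2) implies $2BK<\zeta\alpha$, so the nonlinear bounds require the reward to be close to affine on $\Theta$. Proposition 1 holds without this condition, but then it does not exclude distant stationary points.

2). The trajectories are fixed before the labels are drawn. Adaptively chosen comparisons are not covered.

## A Auxiliary Lemma

We use Hoeffding's lemma (Hoeffding, 1963): a centered random variable $Y$ with values in an interval of length one satisfies $\mathbb E e^{tY}\le e^{t^2/8}$ for all real $t$.

**Lemma 1.** *Fix vectors $v_i\in\mathbb R^d$ and matrices $H_i\in\mathbb R^{d\times d}$ with $\|H_i\|_F\le\kappa$. With probability at least $1-\delta$, all $u\in\mathbb R^d$ satisfy*

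$$\frac1n\sum_{i=1}^ny_i\big(v_i^{\mathrm T}u+u^{\mathrm T}H_iu\big)\le\varepsilon\Big(\frac1n\sum_{i=1}^n(v_i^{\mathrm T}u)^2\Big)^{1/2}+\varepsilon\kappa\|u\|_2^2. \tag{7}$$

*Proof.* Let $X$ have rows $v_i^{\mathrm T}$, and let $P$ be the orthogonal projection of $\mathbb R^n$ onto the range of $X$. Define a linear map $Q:\mathbb R^n\to\mathbb R^{d\times d}$ by $Qy=(\kappa\sqrt n)^{-1}\sum_iy_iH_i$, with $Q=0$ if $\kappa=0$. For the Frobenius inner product, $\operatorname{tr}(Q^{\mathrm T}Q)\le1$. The eigenvalues $\mu_j$ of $W=P+Q^{\mathrm T}Q$ therefore lie in $[0,2]$ and sum to at most $d+1\le2d$.

Let $g$ be a standard Gaussian vector in $\mathbb R^n$, independent of $y=(y_1,\dots,y_n)^{\mathrm T}$. Hoeffding's lemma, applied conditionally on $g$, gives

$$\mathbb E\,e^{y^{\mathrm T}Wy/2}=\mathbb E\,e^{y^{\mathrm T}W^{1/2}g}\le\mathbb E\,e^{g^{\mathrm T}Wg/8}=\prod_j\Big(1-\frac{\mu_j}4\Big)^{-1/2}\le e^{d/2},$$

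where the last step uses $1-t\ge e^{-2t}$ on $[0,1/2]$. By Markov's inequality, with probability at least $1-\delta$,

$$\|Py\|_2^2+\|Qy\|_F^2=y^{\mathrm T}Wy\le n\varepsilon^2.$$

The left side of (7) equals $n^{-1}(Py)^{\mathrm T}Xu+\kappa n^{-1/2}u^{\mathrm T}(Qy)u$. Apply the Cauchy–Schwarz inequality to each term. $\square$

## B Proofs of the Main Results

### B.1 Proof of Proposition 1

Work on the event of Lemma 1 for $v_i=\nabla\eta^i_{\theta^*}$, $H_i=\nabla^2\eta^i_{\theta^*}$ and $\kappa=2dc_1$. Fix a stationary $\hat\theta$, and put $\rho=\|\Delta\|_2$ and $h_i(s)=\eta^i_{\theta^*+s\Delta}$. Write

$$A=2b_1\rho,\qquad C=2b_2\rho^2,\qquad M=2dc_1\rho^2,\qquad T=2dc_2\rho^3,$$

so that $K\rho^3=2\zeta AC+\frac14AM+T$. The segment from $\theta^*$ to $\hat\theta$ lies in $\Theta$, and $\sum_{j,k}|\Delta_j\Delta_k|\le d\rho^2$. Assumption 1 therefore gives, on $[0,1]$,

$$|h_i'|\le A,\qquad|h_i''|\le\min\{C,M\},\qquad|h_i'''|\le T. \tag{8}$$

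Put $x_s=\big(\frac1n\sum_ih_i'(s)^2\big)^{1/2}$. Claim (4) says that $x_s(\zeta x_s-\varepsilon)\le K\rho^3$ for $s=0,1$. Let $x=\max\{x_0,x_1\}$. If $\zeta x\le\varepsilon$, there is nothing to prove. Otherwise $\varepsilon<\zeta x\le\zeta A$, and it suffices to show $x(\zeta x-\varepsilon)\le K\rho^3$. We estimate the two sides of (5).

**(1). The left side.** By the mean value theorem, the $i$-th summand equals $wq$, where

$$w=\sigma'(h_i(\xi))\in[\zeta,\tfrac14],\qquad q=h_i'(\xi)\,h_i'(1)$$

for some $\xi\in[0,1]$. By (8), replacing a factor of $q$ with another value of $h_i'$ changes the product by at most $A\min\{C,M\}$. Replacing both factors gives $q\ge h_i'(s)^2-2AC$ for any $s$. Replacing only the first gives $q\ge h_i'(1)^2-AM\ge-AM$. Hence

$$wq=\zeta q+(w-\zeta)q\ \ge\ \zeta h_i'(s)^2-2\zeta AC-(\tfrac14-\zeta)AM.$$

Average over $i$, choosing $s$ with $x_s=x$. The left side of (5) is then at least

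$$\zeta x^2-2\zeta AC-(\tfrac14-\zeta)AM. \tag{9}$$

**(2). The right side.** Taylor's theorem shows that $h_i'(1)$ is within $T/2$ of $h_i'(0)+h_i''(0)=v_i^{\mathrm T}\Delta+\Delta^{\mathrm T}H_i\Delta$. By Lemma 1 and the bounds $|y_i|\le1$ and $\varepsilon<\zeta A$, the right side of (5) is at most

$$\varepsilon x_0+\varepsilon M+\tfrac12T\ \le\ \varepsilon x+\zeta AM+\tfrac12T. \tag{10}$$

Comparing (9) and (10) gives $\zeta x^2-\varepsilon x\le2\zeta AC+\frac14AM+\frac12T\le K\rho^3$. $\square$

### B.2 Proof of Theorems 1 and 2

If $c_1=0$, the rewards are affine on $\Theta$. We may then take $b_2=c_2=0$ in Assumption 1, which makes $K=a_2=0$ and leaves $a_0$ and $a_1$ unchanged.

Work on the event of Proposition 1, with either choice of $\Sigma$. Put $\rho=\|\Delta\|_2$, $x=\|\Delta\|_\Sigma$ and $z=\|\Delta\|_{\Sigma+\lambda I_d}$. Since $\rho\le\beta z$,

$$\zeta x^2=\zeta(z^2-\lambda\rho^2)\ge\zeta(1-\lambda\beta^2)z^2\ge a_1z^2,\qquad K\rho^3\le a_2z^3.$$

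We also have $\varepsilon x\le a_0z$. For Theorem 1, and for the coefficients (6), this follows from $x\le z$ and $\varepsilon\le a_0$. For Theorem 2, it follows from $x\le2b_1\rho\le2b_1\beta z$ and $d+2\log(1/\delta)\le2d\log(2d/\delta)$.

Substituting these estimates into (4) and dividing by $z$ gives

$$a_2z^2-a_1z+a_0\ge0, \tag{11}$$

which is also true when $z=0$.

In part (1), $a_2=0$ and $a_1=\zeta\alpha\beta^2>0$, so $z\le a_0/a_1$.

In part (2), $a_2>0$ and the quadratic in (11) has real roots $z_-\le z_+$. Since $\rho\le2B$, condition (2) gives

$$z\le2B\sqrt{4b_1^2+\lambda}<z_+.$$

Thus (11) forces $z\le z_-$, which is (3). $\square$
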